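# Three, Five, Eight: Exact Basis Sizes for Fair Linear Ensembles under Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FADE framework of Mishler and Kennedy builds fair predictors as linear combinations of a few base models, with guarantees relative to the span of those models. We ask how many base models are needed to compete with an entire finite library. Every library member must be matched or beaten, in mean squared error and in each of $t$ linear disparities, by an untruncated combination with signed weights and an intercept. For $t=1,2,3$, we show that 3, 5 and 8 library members always suffice, however large the library. For every distribution satisfying a nondegeneracy condition, none of these numbers can be lowered. With a binary sensitive feature and a binary outcome, five models serve the rate, false positive and false negative disparities together, and four may fail. The value 8 breaks the bound $2t+1$ that holds for models with uncorrelated errors. For large $t$, the worst case exceeds $(2+c)t$ for some $c>0$. No bound independent of the library exists if the weights must be nonnegative and $t\ge2$, if the combinations must lie in $[0,1]$, or if squared error is replaced by a nonquadratic smooth convex proper loss.

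## 1 Introduction

An organization that deploys a risk score has often trained many candidates, with different architectures, features and fairness penalties. Together they trace out the tradeoffs between accuracy and fairness that the organization can achieve. The preferred tradeoff may be chosen late and revised often, but keeping every candidate in service is expensive.

Mishler and Kennedy (2021) proposed FAir Double Ensemble learning (FADE), which moves among these tradeoffs by reweighting a fixed list of base models. Their estimators converge to the best combination in the span of that list. They obtain good results with about four to six basis functions, and they find that adding fair predictors to the basis can improve the tradeoffs considerably. Their theory does not compare the span with models left out of it.

We determine how far the guarantee can be extended in this direction. One might expect the basis to grow with the size of the library or with the precision demanded. Under squared error, with signed weights, an intercept and no truncation, it needs to do neither. Our results are as follows.

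- For one, two and three disparities, every finite library contains 3, 5 and 8 models, respectively, whose ensembles match or beat all of its members. These numbers are optimal under a nondegeneracy condition (Theorem 1).
- With a binary sensitive feature and outcome, five models suffice for all three disparities studied in FADE, and equalized odds alone can require five (Corollary 1).
- Correlation between the models' errors makes the problem strictly harder. It forces the eighth model, and it raises the worst-case number of models per disparity above 2 (Theorem 2).
- Nonnegative weights (with at least two disparities), a range restriction, or a nonquadratic smooth convex proper loss each make the required basis size unbounded (Theorem 3).

Section 2 reviews related work, and Section 3 defines the problem. Section 4 gives the basis sizes, Section 5 considers how to obtain a basis in practice, and Section 6 treats variants of FADE. Section 7 concludes. Proofs are in the appendices.

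## 2 Background and related work

### 2.1 Fairness-accuracy frontiers

For a single choice of tolerances on $t$ constraints, a randomized mixture of $t+1$ models is as good as any mixture (Cotter et al., 2019). Those models change with the tolerances. Approximate Pareto sets (Papadimitriou and Yannakakis, 2000) and portfolios (Gupta et al., 2025) serve many objectives at once, with sizes that depend on the approximation factor.

Post-processing one predictor can be optimal when that predictor is special. Examples are the Bayes regression function (Hardt et al., 2016) and the least squares solution in a linear class (Woodworth et al., 2017). Recent methods for adjusting the tradeoff after training include Zhao and Ng (2026) and Sakata and Fukuchi (2026). We place no structure on the library, draw the basis from the library itself, and allow no approximation error.

### 2.2 Small spanning sets

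The closest mathematical work concerns *volumetric spanners*. Given vectors in $\mathbb R^d$, a volumetric spanner is a subset that represents every vector with coefficients of Euclidean norm at most 1. Hazan and Karnin (2016) proved that $O(d)$ vectors suffice. Bhaskara et al. (2023) find $3d$ by local search, and their Lemma 3.4, applied to a set of maximal determinant, gives $2d-1$.

Our problem replaces the Euclidean norm by an arbitrary covariance form. It can also be read as a design problem with correlated observations. Pázman et al. (2022) give a convex relaxation and an equivalence theorem for such designs. We know of no earlier determination of the worst-case sizes under correlation, or example separating them from $2d-1$.

Our proofs borrow several ideas:

- Adding artificial noise to each model follows the virtual noise method described by Pázman et al. (2022).
- Counting at most $d(d+1)/2$ active constraints is familiar from Kiefer and Wolfowitz (1960).
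- The upper bound for large $d$ uses the barrier method of Batson et al. (2012), which Ravichandran (2020) applied to principal submatrices.
- Proposition 1 ends with a leave-one-out argument like that of Kane et al. (2017).

## 3 Setup and estimands

Let $W=(A,X)$ collect a sensitive feature $A\in\{0,1\}$ and other covariates $X$, which may include further sensitive features. The target $Y\in[0,1]$ may be an observable or a potential outcome. The distinction matters only for estimation. We write $\|\cdot\|$ for the $L_2(\mathbb P)$ norm and $|\cdot|$ for the Euclidean norm.

### 3.1 Accuracy and fairness measures

As in FADE, a predictor $f(W)$ has risk and signed disparities
$$R(f)=\mathbb E[(f-Y)^2],\qquad \Delta_j(f)=\mathbb E[g_j(W,Y)f],\quad j=1,\dots,t,$$
where the fairness functions $g_j$ are bounded. The *rate-diff* compares the mean of $f$ between the two groups. For binary $Y$, the *FPR-diff* and *FNR-diff* make the same comparison given $Y=0$ and given $Y=1$.

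Put $\mu=\mathbb E[Y\mid W]$ and $\bar g_j=\mathbb E[g_j\mid W]$. The following condition is used only for lower bounds.

**Assumption 1 (Nondegeneracy).** The functions $1,\mu,\bar g_1,\dots,\bar g_t$ are linearly independent, and $\Delta_j(\mu)\ne0$ for every $j$. In addition, $\mu$ takes values in a compact subset of $(0,1)$, and $L_2(W)$ is infinite dimensional.

For example, the assumption holds for the rate-diffs of $t$ independent fair coins $A_1,\dots,A_t$ when $\mu=(1+X+t^{-1}\sum_jA_j)/4$ and $X$ is an independent uniform variable on $[0,1]$.

### 3.2 Predictor classes

A *library* is a set of square-integrable predictors, and a *basis* is a subset of the library. An *ensemble* of a basis $\{h_i:i\in S\}$ is a function $\beta_0+\sum_{i\in S}\beta_ih_i$ with real coefficients. We do not count the intercept in the size of the basis.

**Definition 1.** A predictor $f$ *dominates* $h$ if $R(f)\le R(h)$ and $|\Delta_j(f)|\le|\Delta_j(h)|$ for all $j$. It *reproduces* $h$ if, in addition, $\Delta_j(f)=\Delta_j(h)$ for all $j$. A basis is *sufficient* if each library member is dominated by one of its ensembles.

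### 3.3 Estimands

The quantity of interest is the size of the smallest sufficient basis. We study it through second moments.

Choose bounded functions $\psi=(\psi_1,\dots,\psi_d)$ of $(W,Y)$, with $d\ge1$, such that $Y$ and every $g_j$ lie in the span of $1$ and $\psi$. We can always take $\psi=(Y,g_1,\dots,g_t)$, so that $d=t+1$. In the *binary setting*, $Y$ is binary and each $g_j$ is a function of $(A,Y)$. There we take $\psi=(A,Y,AY)$, so that $d=3$ for every $t$.

A library $h_1,\dots,h_N$ determines the vectors $v_i=\operatorname{cov}(\psi,h_i)$ and the covariance matrix $\Gamma$ of its members. More generally, an *instance* in dimension $d$ is any $N\times d$ matrix $V$, with rows $v_i$, together with any positive semidefinite $N\times N$ matrix $\Gamma$. For a set $S$ of indices, let
$$q_S(v)=\min\{c^T\Gamma c:\ V^Tc=v,\ c_i=0\text{ for }i\notin S\},$$
with $q_S(v)=\infty$ if there is no feasible $c$.

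**Definition 2.** The set $S$ *covers* index $i$ if $q_S(v_i)\le\Gamma_{ii}$. Let $\kappa(d)$ be the least integer such that every instance in dimension $d$ has a set of at most $\kappa(d)$ indices that covers all indices. Put $k_t=\kappa(t+1)$.

## 4 Basis sizes

**Theorem 1 (Exact basis sizes).** Each $k_t$ is finite, and the following hold.

(a) For any distribution, any $t$ fairness functions and any finite library, there is a basis of at most $k_t$ members whose ensembles reproduce every member of the library.

(b) Under Assumption 1, some finite library of $[0,1]$-valued predictors has no sufficient basis with fewer than $k_t$ members.

(c) $k_1=3$, $k_2=5$ and $k_3=8$.

Thus all nondegenerate problems with $t$ disparities have the same worst case. The three disparities used in FADE need fewer than eight models, because they fall in the binary setting.

**Corollary 1 (Five models in the binary setting).** In the binary setting, every finite library has a basis of at most five members whose ensembles reproduce every member. One basis works for all fairness functions of $(A,Y)$ simultaneously. For some distributions and libraries, no basis of four members is sufficient, even for FPR-diff and FNR-diff alone.

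Suppose FADE is run with such a basis and an intercept. For every choice of tolerances or penalties, its population solution is at least as good as the best feasible library member. By convexity of the risk, the same comparison holds with randomized mixtures of library members.

**Remark 1 (Infinite libraries).** For an infinite library of $[0,1]$-valued predictors, the upper bounds hold up to any prescribed $\epsilon>0$ in the risk. The disparities are still matched exactly, and the bound on the basis size does not depend on $\epsilon$. See Appendix C.

**Remark 2 (Why eight).** Define a model's error as its residual after linear regression on $1,\mu,\bar g_1,\dots,\bar g_t$. If the errors are nonzero and uncorrelated, then $\Gamma$ is a positive diagonal matrix plus a term $VBV^T$ that does not affect covering. The volumetric spanner bound then gives $2t+1$ models, which is seven when $t=3$.

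Our example for $t=3$ has nine models with correlated errors. Three of them form a cycle, as in rock-paper-scissors: each fails to cover the next, even with help from the other six. A basis of seven can keep two of the three only by dropping one of the six, which is then left uncovered.

The gap between correlated and uncorrelated errors grows linearly with $t$.

**Theorem 2 (Many disparities).** The limit of $k_t/t$ exists and lies in $(2,4]$.

## 5 Estimation

Theorem 1 selects a basis using population moments. A basis trained at random needs no such information, and it still reproduces most of the library.

**Proposition 1 (Random bases).** Let $h_1,\dots,h_{k+1}$ be exchangeable random square-integrable predictors. The probability that no ensemble of $h_1,\dots,h_k$ reproduces $h_{k+1}$ is at most $(2d-1)/(k+1)$.

This applies, for example, to models trained on a fixed dataset with independently drawn hyperparameters. In the binary setting the bound is $5/(k+1)$.

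Alternatively, the basis can be selected from estimated moments. In the binary setting, let $\hat m_i$, $\hat v_i$ and $\hat\Gamma\succeq0$ estimate $\mathbb Eh_i$, $v_i$ and $\Gamma$. The estimates form an instance in dimension 3, so a search over sets of at most five indices finds one that covers every index. If $c$ is the covering vector for index $i$, set
$$\hat f_i=\hat m_i+\sum_lc_l(h_l-\hat m_l).$$

**Proposition 2 (Estimated moments).** In the binary setting, consider a finite library of $[0,1]$-valued predictors. Suppose that the covariance matrix of any five or fewer members has all eigenvalues at least $\lambda_0>0$. If every estimated entry has error at most $\epsilon\le\lambda_0/10$, then for all $i$ and $j$,
$$R(\hat f_i)\le R(h_i)+54\epsilon/\lambda_0,\qquad |\Delta_j(\hat f_i)-\Delta_j(h_i)|\le C_j\epsilon/\sqrt{\lambda_0},$$
where $C_j$ depends only on $g_j$.

For observable outcomes, Hoeffding's inequality shows that sample moments achieve $\epsilon=O_{\mathbb P}(\sqrt{\log(N+1)/n})$. For potential outcomes, $v_i$ can be estimated with the doubly robust pseudo-outcomes of Mishler and Kennedy, under their identification and nuisance assumptions.

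## 6 Results for variants of FADE

Stacking methods often require nonnegative weights. Users may also want ensembles that are valid probabilities without truncation, since truncation can change the disparities. Finally, Mishler and Kennedy suggest extending their approach to other accuracy measures. Theorem 1(a) survives none of these changes.

**Theorem 3 (Unbounded basis sizes).**

(a) *Nonnegative weights.* Suppose Assumption 1 holds with $t\ge2$, and require $\beta_i\ge0$ for all coefficients except the intercept. For every $N$, there is a library of $N$ predictors with values in $[0,1]$ whose only sufficient basis is the whole library.

(b) *Restricted range.* There is a distribution with the following property for rate-diff. For every $k$, there is a finite $[0,1]$-valued library such that, given any $k$ square-integrable functions, some member is not dominated by any of their $[0,1]$-valued ensembles. This remains true with a slack of $10^{-6}(k+1)^{-3}$ in both risk and disparity.

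(c) *Other losses.* Let $Y$ be binary, and measure risk by a loss $\ell(y,p)$ that is convex in $p$ on an open interval containing $(0,1)$. Suppose that $\partial_p\ell(y,p)=(p-y)\omega(p)$ on $(0,1)$, with $\omega$ infinitely differentiable, positive and nonconstant. Then for some distribution, with rate-diff alone, finite libraries can require arbitrarily large bases.

The derivative formula in (c) is the usual representation of a smooth proper loss (Shuford et al., 1966). Constant $\omega$ gives a multiple of squared error, and $\omega(p)=1/\{p(1-p)\}$ gives log loss.

## 7 Conclusion

Under squared error, a few library members can stand in for all the others, provided that their combinations have signed weights and unrestricted range. The worst-case numbers are 3, 5 and 8 for one, two and three disparities, and 5 in the binary setting of FADE.

The lower bounds in Theorem 1 concern exact domination, and their margins are small. Fewer models may be enough for a particular library or a fixed tolerance. We have not determined $k_t$ for $t\ge4$, or the limit in Theorem 2.

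## Appendix A: Proof preliminaries

**Lemma 1.** If $S$ covers $i$ in the instance of a library, then an ensemble of $\{h_l:l\in S\}$ reproduces $h_i$.

*Proof.* Take a covering vector $c$ and put $f=\mathbb Eh_i+\sum_lc_l(h_l-\mathbb Eh_l)$. Then $f$ and $h_i$ have the same mean and the same covariance with $\psi$. Hence they have the same inner product with $Y$ and with each $g_j$. Also $\operatorname{var}f\le\operatorname{var}h_i$, so $R(f)\le R(h_i)$. ∎

For $\nu\in\mathbb R^t$, put $\mu_\nu=\mu-\nu^T\bar g$.

**Lemma 2.** Suppose $\nu_j\Delta_j(h)\ge0$ for all $j$, and $f$ dominates $h$ with slack $\epsilon\ge0$ in each inequality. Then
$$\|f-\mu_\nu\|^2\le\|h-\mu_\nu\|^2+\Big(1+2\sum_j|\nu_j|\Big)\epsilon.$$

*Proof.* The quantities $R(f)+2\nu^T\Delta(f)$ and $\|f-\mu_\nu\|^2$ differ by a constant that does not depend on $f$. Moreover, $\nu_j\Delta_j(f)\le\nu_j\Delta_j(h)+|\nu_j|\epsilon$. ∎

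Under Assumption 1, fix $\nu^0=s\Delta(\mu)$ with $s>0$ small. For all $\nu$ in a neighborhood $\mathcal N$ of $\nu^0$, we have $\nu_j\Delta_j(\mu_\nu)>0$ for every $j$, and $\mu_\nu$ takes values in a fixed compact subset of $(0,1)$.

**Lemma 3 (Realizing an instance).** Suppose Assumption 1 holds, and some instance in dimension $t+1$ needs at least $k$ indices to cover all indices. Then some finite $[0,1]$-valued library has no sufficient basis with fewer than $k$ members.

*Proof.* We first normalize the instance. Adding a small multiple of $I$ to $\Gamma$ preserves the finitely many strict inequalities $q_S(v_i)>\Gamma_{ii}$, so assume $\Gamma\succ0$. Discard indices with $v_i=0$, which are always covered. Covering is unchanged by a change of coordinates in $\mathbb R^{t+1}$. It is also unchanged when $v_i$ and the $i$th row and column of $\Gamma$ are rescaled by the same nonzero factor. We may therefore assume $v_i=(1,u_i)$.

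Choose $\rho>0$ so that $\nu^i=\nu^0+\rho u_i\in\mathcal N$ for all $i$. Since $L_2(W)$ is infinite dimensional, there are bounded functions $\xi_i$, orthogonal to $1,\mu,\bar g_1,\dots,\bar g_t$, with Gram matrix $\Gamma$. Put
$$h_i=\mu_{\nu^i}+\sigma\xi_i.$$
For small $\sigma>0$ these functions take values in $[0,1]$, and $\Delta(h_i)=\Delta(\mu_{\nu^i})$.

Let $L(x,u)$ be the centered version of $x\mu_{\nu^0}-\rho u^T\bar g$. This linear map is injective by Assumption 1. If $\beta_0+\sum_{l\in S}c_lh_l$ dominates $h_i$, then Lemma 2 gives
$$\|L(V^Tc-v_i)\|^2+\sigma^2c^T\Gamma c\le\sigma^2\Gamma_{ii}.$$
Suppose this happens along a sequence $\sigma\to0$. The vectors $c$ are bounded, and any limit point shows that $S$ covers $i$. There are finitely many pairs $(S,i)$, so for small $\sigma$ every sufficient basis covers all indices. ∎

## Appendix B: Proof of Theorem 1 (Exact basis sizes)

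Lemmas 1 and 3 give parts (a) and (b). It remains to show that $\kappa(d)$ is finite and to compute it for $d=2,3,4$.

### B.1 Upper bounds

Let $s_1,s_2,s_3,s_4$ equal $1,3,5,8$, and let $s_d=4d-1$ for $d\ge5$. We prove that $\kappa(d)\le s_d$. Since $s_d$ is increasing, we may assume that $V$ has rank $d$.

For $w\in[0,\infty)^N$, put $\Omega=\operatorname{diag}(w)$ and
$$M(w)=V^T\Omega^{1/2}\big(I+\Omega^{1/2}\Gamma\Omega^{1/2}\big)^{-1}\Omega^{1/2}V.$$

**Lemma 4.** Let $\gamma_i>\Gamma_{ii}$ for all $i$. There is a $w\ge0$ such that $C=M(w)^{-1}$ exists and $v_i^TCv_i\le\gamma_i$ for all $i$, with equality whenever $w_i>0$.

*Proof.* If all $w_i>0$, then $M(w)=V^T(\Gamma+\Omega^{-1})^{-1}V$, so
$$v_i^TM(w)^{-1}v_i=\min\{c^T(\Gamma+\Omega^{-1})c:V^Tc=v_i\}\le\Gamma_{ii}+1/w_i.$$
Let $\Phi_i(w)=v_i^TM(w)^{-1}v_i-\gamma_i$, and fix $\bar w>\max_i(\gamma_i-\Gamma_{ii})^{-1}$. Then $\Phi_i(w)<0$ whenever $w_i=\bar w$.

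For $0<\eta<\bar w$, map $w\in[\eta,\bar w]^N$ to the projection of $w+\Phi(w)$ onto that box. By Brouwer's theorem this map has a fixed point. At that point $\Phi_i>0$ is impossible, since it would force $w_i=\bar w$. Likewise, $\Phi_i<0$ forces $w_i=\eta$.

At these fixed points, $\operatorname{tr}\{M(w)^{-1}V^TV\}\le\sum_i\gamma_i$, so $M(w)^{-1}$ is bounded uniformly in $\eta$. Let $\eta\to0$ along a sequence on which $w$ and $M(w)^{-1}$ converge. Continuity of $M$ gives the claim. ∎

**Lemma 5.** Let $G$ be a symmetric matrix of order $n\le d(d+1)/2$. Suppose its eigenvalues are $-1$, with multiplicity $d$, and $1/\lambda_1,\dots,1/\lambda_{n-d}$, where $\lambda_j>0$ and $\sum_j\lambda_j<d$. Then deleting at most $s_d$ indices leaves a positive definite, possibly empty, principal submatrix.

*Proof.* If $n\le s_d$, delete every index. For $d\le4$, the remaining cases are $(d,n)=(3,6)$, $(4,9)$ and $(4,10)$. In each, the Cauchy-Schwarz inequality gives
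$$\operatorname{tr}G>(n-d)^2/d-d\ge0.$$
Some diagonal entry is therefore positive, which settles the first two cases.

*The case $(4,10)$.* We need a positive definite submatrix of order 2. Let $E_2$ be the sum of the pairwise products of the eigenvalues of $G$. The terms involving $\lambda_1$ or $\lambda_2$ add up to
$$\frac{1+(\lambda_1+\lambda_2)r}{\lambda_1\lambda_2},$$
where $r$ is the sum of the other eight eigenvalues. Any four of the $1/\lambda_j$ add up to more than 4, so $r>0$. Thus moving two of the $\lambda_j$ toward each other, with their sum fixed, decreases $E_2$. Finitely many such moves make all six $1/\lambda_j$ equal to some $x>3/2$. Hence
$$E_2\ge15x^2-24x+6>0.$$

Now $2E_2=\sum_i\{G_{ii}\operatorname{tr}G-(G^2)_{ii}\}$, so some $i$ has $G_{ii}\operatorname{tr}G>(G^2)_{ii}$. This implies $G_{ii}>0$ and $\sum_{j\ne i}(G_{ii}G_{jj}-G_{ij}^2)>0$. Some pair $\{i,j\}$ therefore gives a positive definite submatrix.

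*The case $d\ge5$, $n\ge4d$.* Put $\theta=1/(2d)$. Call $(T,z)$ admissible if $G_T+zI\succ0$ and $\operatorname{tr}(G_T+zI)^{-1}<2d$. The full index set is admissible with $z=2$.

If $(T,z)$ is admissible, then $G_T+(z-\theta)I\succ0$. Let $Q$ be its inverse, with eigenvalues $r_j$. Since $\sum_jr_j/(1+\theta r_j)<2d$, Cauchy-Schwarz gives
$$(\operatorname{tr}Q)^2<2d\operatorname{tr}Q+\operatorname{tr}Q^2.$$
Deleting index $i$ lowers the trace of the inverse by $(Q^2)_{ii}/Q_{ii}$. For some $i$ this is at least $\operatorname{tr}Q^2/\operatorname{tr}Q$, and then $(T\setminus\{i\},z-\theta)$ is admissible. After $4d-1$ deletions we have $z=\theta$, and so $G_T\succ0$. ∎

We now combine the lemmas. As $C$ ranges over symmetric matrices, the vector $(v_i^TCv_i)_{i\in J}$ ranges over a space of dimension at most $d(d+1)/2$. For a generic choice of $\gamma$, the support $J$ of the vector $w$ in Lemma 4 therefore has at most $d(d+1)/2$ elements.

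Restrict all matrices to $J$, and put
$$K=\Omega^{1/2}(\Gamma-VCV^T)\Omega^{1/2}.$$
This matrix has three properties.

1. $K+I$ annihilates the $d$ independent columns of $(I+\Omega^{1/2}\Gamma\Omega^{1/2})^{-1}\Omega^{1/2}V$.
2. $K$ is a positive semidefinite matrix minus one of rank $d$, so it has at most $d$ negative eigenvalues.
3. $\operatorname{tr}K=\sum_{i\in J}w_i(\Gamma_{ii}-\gamma_i)<0$.

So $K$ has the eigenvalue $-1$ with multiplicity $d$, and its other eigenvalues are nonnegative with sum less than $d$. Increase those other eigenvalues slightly to obtain $K'\succeq K$ such that Lemma 5 applies to $G=(K')^{-1}$.

Let $S$ be the deleted set and $T=J\setminus S$. Since $G_T\succ0$, its Schur complement in $G$ has $d$ negative eigenvalues. The inverse of this Schur complement is $K'_S$, so $K_S$ also has $d$ negative eigenvalues. Hence there is a $d$-dimensional space of vectors $c$, supported on $S$, on which
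$$c^T\Gamma c<(V^Tc)^TC(V^Tc)\qquad(c\ne0).$$

Because $\Gamma\succeq0$, the map $V^T$ is injective on this space, and hence maps it onto $\mathbb R^d$. For every index $i$ of the original instance, it follows that
$$q_S(v_i)\le v_i^TCv_i\le\gamma_i.$$
Let $\gamma_i\downarrow\Gamma_{ii}$ through generic values. Some set $S$ occurs infinitely often, and that set covers every index. Thus $\kappa(d)\le s_d$.

### B.2 Lower bounds in dimensions two and three

Take $\Gamma=I$ and the $2d-1$ vectors
$$v_i=\sqrt{\tfrac23}\Big(\cos\tfrac{2\pi i}3,\ \sin\tfrac{2\pi i}3\Big)\quad(d=2),\qquad v_i=\tfrac1{\sqrt5}\Big(1,\ \sqrt2\cos\tfrac{2\pi i}5,\ \sqrt2\sin\tfrac{2\pi i}5\Big)\quad(d=3).$$
In both cases $\sum_iv_iv_i^T=I$ and $|v_i|^2=\tau$, where $\tau=d/(2d-1)>1/2$. If $v_i=\sum_{l\ne i}c_lv_l$, then taking inner products with $v_i$ gives $\tau\le|c|\sqrt{\tau-\tau^2}$. Hence $|c|>1$. No index is covered by the others, so $\kappa(2)=3$ and $\kappa(3)=5$.

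### B.3 The lower bound in dimension four

**Construction.** Write $\mathbb R^6=\mathbb R^3\times\mathbb R^3$. For small $\eta\ge0$, let $F$ be the three-dimensional subspace spanned by
$$\Big(\sqrt{\tfrac12+\eta}\;u,\ \sqrt{\tfrac12-\eta}\;u\Big)\ \text{ for }u\perp\mathbf 1_3,\qquad\text{and}\qquad\Big(\sqrt{\tfrac12-2\eta}\;\mathbf 1_3,\ -\sqrt{\tfrac12+2\eta}\;\mathbf 1_3\Big).$$
Let $P$ be the orthogonal projection onto $F$, and let $U=2P-I$.

The diagonal entries of $P$ equal $1/2$. Its off-diagonal entries equal $-\eta$ within the first half and $\eta$ within the second. Entries between the halves tend to $1/6$ or $-1/3$ as $\eta\to0$. So for small $\eta>0$, the symmetric orthogonal matrix $U$ has zero diagonal and no other zero entries.

Let $e_m$ be the coordinate vectors of $\mathbb R^6$. If $c_m=0$, then
$$|c|^2=|c-Ue_m|^2+4(Pc)_m-1.\tag{1}$$

For $j\in\mathbb Z/3$, let $\chi_j\in\mathbb R^6$ have a one at position $j$ of each half and zeros elsewhere. Define
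$$y_j=P(\chi_j-\chi_{j-1}),\qquad a_j=\chi_{j+1}-\chi_{j-1}+\tfrac{13}{20}\mathbf 1_6,\qquad b=-\tfrac34(I-P)\mathbf 1_6.$$
At $\eta=0$ we have $\chi_j-\chi_l\in F$ and $\mathbf 1_6\perp F$, so $y_j=\chi_j-\chi_{j-1}$ and $b=-\frac34\mathbf 1_6$.

The instance has three *cyclic* indices $j$ and six *outer* indices $m$. Their vectors in $\mathbb R\times F\cong\mathbb R^4$ are
$$(1,\ \delta y_j)\qquad\text{and}\qquad(\delta b_m,\ Pe_m).$$
The matrix $\Gamma$ is the identity, except that the entry between cyclic $j$ and outer $m$ is $\delta(a_j)_m$. It is positive definite for small $\delta$.

Coefficients $(\alpha,c)\in\mathbb R^3\times\mathbb R^6$ represent the vector
$$\Big(\sum_j\alpha_j+\delta b^Tc,\ \ Pc+\delta\sum_j\alpha_jy_j\Big)$$
at cost
$$|\alpha|^2+|c|^2+2\delta\sum_j\alpha_ja_j^Tc.$$
Covering requires a cost of at most 1. We choose $\eta>0$ small and then $\delta>0$ small, and we show that every set of seven indices leaves an omitted index uncovered.

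**Case 1: two outer indices $m,m'$ are omitted.** Suppose $m$ is covered along a sequence $\delta\to0$. The coefficients are bounded, so a limit point satisfies $Pc=Pe_m$, $c_m=c_{m'}=0$ and $|c|\le1$. But (1) gives $|c|^2\ge1+U_{mm'}^2>1$, a contradiction.

In the next two cases the retained vectors span $\mathbb R\times F$ at $\delta=0$, since $Pe_m=PUe_m$ and $(Ue_m)_m=0$. The cost-minimizing coefficients are therefore smooth in $\delta$ near zero.

**Case 2: two cyclic indices are omitted.** Let $j$ be the retained cyclic index. We show that $j+1$ is uncovered.

At $\delta=0$ the minimizer is $\alpha_j=1$, $c=0$. Write $c=\delta u$ with $u=O(1)$, and put $D=y_{j+1}-y_j$. The constraints give $\alpha_j=1-\delta^2b^Tu$ and $Pu=D+O(\delta^2)$. The cost is
$$1+\delta^2\{|u|^2+2(a_j-b)^Tu\}+O(\delta^4).$$
Minimizing over $(I-P)u$ shows that the expression in braces is at least
$$|D|^2+2a_j^TD-|(I-P)a_j-b|^2,\tag{2}$$
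up to $O(\delta^2)$.

At $\eta=0$ we have $D=\chi_{j+1}-2\chi_j+\chi_{j-1}$, $a_j^TD=0$ and $(I-P)a_j-b=\frac75\mathbf 1_6$. So (2) equals
$$12-\tfrac{294}{25}=\tfrac6{25}>0.$$

**Case 3: one cyclic index and one outer index $m$ are omitted.** Let $j,l$ be the retained cyclic indices. We show that $m$ is uncovered.

By (1), the minimizer at $\delta=0$ is $\alpha=0$, $c=Ue_m$. Write $\alpha_i=\delta\rho_i$ with $\rho_i=O(1)$, and $c=Ue_m+O(\delta)$. Since $Ub=-b$, the constraints give
$$\rho_j+\rho_l=2b_m+O(\delta),\qquad Pc=Pe_m-\delta^2(\rho_jy_j+\rho_ly_l).$$
Put $z_i=(2y_i-Ua_i)_m$. By (1), the cost is at least
$$1+\delta^2\sum_{i\in\{j,l\}}(\rho_i^2-2\rho_iz_i)+O(\delta^3).$$
Given the constraint on $\rho_j+\rho_l$, the sum is at least
$$\tfrac12(2b_m-z_j-z_l)^2-z_j^2-z_l^2,\tag{3}$$
up to $O(\delta)$.

At $\eta=0$ we have $2b_m=-3/2$ and $2y_i-Ua_i=3\chi_i-\frac7{20}\mathbf 1_6$. Up to order, $(z_j,z_l)$ is either $(-0.35,-0.35)$ or $(2.65,-0.35)$. The corresponding values of (3) are
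$$0.32-0.245=0.075\qquad\text{and}\qquad7.22-7.145=0.075.$$

**Conclusion.** Expressions (2) and (3) are continuous in $\eta$, so they remain positive for a small $\eta>0$. Fix such an $\eta$. For small $\delta>0$, all three cases then show that no set of seven indices covers all nine. Hence $\kappa(4)=8$, which completes the proof of Theorem 1. ∎

## Appendix C: Proofs of Theorem 2, Corollary 1 and Remark 1

### C.1 Proof of Theorem 2 (Many disparities)

In a direct sum of instances, an index is covered only if it is covered by the selected indices of its own summand. Thus $\kappa$ is superadditive. By Fekete's lemma, $\kappa(d)/d$ converges to its supremum, which is at most 4 by Appendix B.1. It remains to find one $d$ with $\kappa(d)>2d$.

Take the instance of Appendix B.3, and choose $v\in\mathbb R^4$ whose minimum cost using all nine indices is 1. Form the direct sum of $r$ copies. Add one index with vector $\sqrt{2/r}\,(v,\dots,v)$, variance 1 and no covariance with the others. Representing this vector with the other indices costs 2, so every covering set contains the new index.

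Suppose a covering set contains at most seven indices of some copy. Let $i$ be an index that these leave uncovered in the original instance. Restricting a covering vector for $i$ to this copy and the new index gives $c$ and $c_*$ with
$$V^Tc=v_i-c_*\sqrt{2/r}\,v,\qquad c^T\Gamma c+c_*^2\le1.$$
If this happened for arbitrarily large $r$, we could pass to a subsequence with the same selected indices and the same $i$, on which $c$ converges. The limit would cover $i$, a contradiction. Hence $\kappa(4r)\ge8r+1$ for large $r$. ∎

### C.2 Proof of Corollary 1

The upper bound follows from Lemma 1 and $\kappa(3)=5$, with $\psi=(A,Y,AY)$.

For the lower bound, let $A$ be a fair coin, let $X$ be independent and uniform on $[-1,1]$, and let $\mu=(4+A+X)/10$. We check Assumption 1 for FPR-diff and FNR-diff.

The functions $1$, $Y$ and the two fairness functions form a basis for the functions of $(A,Y)$. Conditional expectation given $W$ is injective on this space, because $1,A,\mu,A\mu$ are linearly independent. With $p_a=(4+a)/10$,
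$$\mathbb E[\mu\mid A=a,Y=1]=p_a+\frac1{300p_a},\qquad \mathbb E[\mu\mid A=a,Y=0]=p_a-\frac1{300(1-p_a)}.$$
Both quantities differ between the groups. The remaining conditions are immediate, so Theorem 1(b) applies with $t=2$. ∎

### C.3 Proof of Remark 1

Constant members are reproduced by the intercept. For the others, put $u_h=\operatorname{cov}(\psi,h)/\sqrt{\operatorname{var}h}$. These vectors are bounded, and their symmetric convex hull $\mathcal K$ contains a ball of some radius $r>0$ within their span.

Choose finitely many members whose vectors form an $r\eta$-net of all the $u_h$. Comparing support functions shows that their symmetric convex hull contains $(1-\eta)\mathcal K$. Let $S$ cover this finite library. Since $\sqrt{q_S}$ is convex and absolutely homogeneous, $q_S(u_h)\le(1-\eta)^{-2}$ for every $h$.

The construction in Lemma 1 now matches the disparities of $h$ and increases its risk by at most $\{(1-\eta)^{-2}-1\}/4$. Take $\eta$ small. ∎

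## Appendix D: Proofs of propositions

### D.1 Proof of Proposition 1

We first show that among any $2d$ predictors, one is reproduced by an ensemble of the others. If their covariance matrix $\Gamma$ is singular, one of them is itself such an ensemble.

Otherwise, give $\mathbb R^{2d}$ the inner product defined by $\Gamma$. Let $Q$ be the isometry that equals $-I$ on $\ker V^T$ and $I$ on its orthogonal complement. The kernel has dimension at least $d$, so $\operatorname{tr}Q\le0$, and some $Q_{ii}\le0$.

Both $e_i$ and $Qe_i$ represent $v_i$ at cost $\Gamma_{ii}$. The segment between them contains a vector whose $i$th coordinate is zero. By convexity, this vector covers $i$, and Lemma 1 applies.

It follows that at most $2d-1$ of the $k+1$ predictors fail to be reproduced from the other $k$. By exchangeability, each fails with the same probability. ∎

### D.2 Proof of Proposition 2

A covering vector has at most five nonzero entries, so
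$$(\lambda_0-5\epsilon)|c|^2\le c^T\hat\Gamma c\le\tfrac14+\epsilon.$$
Since $\lambda_0\le1/4$, this gives $|c|^2\le1/\lambda_0$. Hence $B=1+\sum_l|c_l|$ is at most $3/\sqrt{\lambda_0}$.

The mean of $\hat f_i$, and each of its covariances with $(A,Y,AY)$, differs from that of $h_i$ by at most $B\epsilon$. This proves the disparity bound. Also $\operatorname{var}\hat f_i\le\operatorname{var}h_i+B^2\epsilon$. From the identity
$$R(f)=(\mathbb Ef-\mathbb EY)^2+\operatorname{var}f-2\operatorname{cov}(f,Y)+\operatorname{var}Y,$$
the excess risk is at most $4B\epsilon+B^2\epsilon^2+B^2\epsilon\le6B^2\epsilon\le54\epsilon/\lambda_0$. ∎

## Appendix E: Proof of Theorem 3 (Unbounded basis sizes)

**Part (a).** Take distinct unit vectors $u_1,\dots,u_N\in\mathbb R^t$. Put $h_i=\mu_{\nu^0+\rho u_i}$, with $\rho>0$ small enough that all these parameters lie in $\mathcal N$.

By Lemma 2, any predictor that dominates $h_i$ equals $h_i$. By Assumption 1, the weights of such an ensemble satisfy $\sum_l\beta_l=1$ and $\sum_l\beta_lu_l=u_i$. A unit vector is not a convex combination of other unit vectors, so $h_i$ must be in the basis.

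**Part (b).** Let $A$ be a fair coin, let $X$ be independent and uniform on $[0,1]$, and let $\mu=AX$. Rate-diff has fairness function $g=2(2A-1)$. For $0\le s\le1/4$, the truncation of $\mu_{s/2}$ to $[0,1]$ is
$$h_s=A(X-s)_++(1-A)s,\qquad\text{with}\quad\Delta(h_s)=\tfrac12(1-s)^2-s>0.$$
Every $[0,1]$-valued $f$ satisfies
$$\|f-\mu_{s/2}\|^2\ge\|f-h_s\|^2+\|h_s-\mu_{s/2}\|^2.$$
If such an $f$ dominates $h_s$ with slack $\epsilon$, Lemma 2 therefore gives $\|f-h_s\|^2\le2\epsilon$.

Put $\delta=1/\{16(k+1)\}$, and take the library $\{h_s:s=0,\delta,\dots,1/4\}$. Suppose each member is dominated with slack $\epsilon$. For odd multiples $s$ of $\delta$, the functions
$$h_{s-\delta}-2h_s+h_{s+\delta}=A(\delta-|X-s|)_+$$
are orthogonal, with squared norm $\delta^3/3$. There are $2(k+1)$ of them, and each lies within $4\sqrt{2\epsilon}$ of the space of ensembles.

That space has dimension at most $k+1$. By Bessel's inequality, one of these functions has squared distance at least $\delta^3/6$ from it. Hence
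$$\epsilon\ge\delta^3/192>10^{-6}(k+1)^{-3}.$$

**Part (c).** Choose a compact interval in $(0,1)$ on which $\omega$ is nonconstant, and let $x_0$ be its midpoint. Let $X_1$ range over this interval and $X_2$ over $[-\frac12,\frac12]$, with joint density proportional to $1+(x_1-x_0)x_2$. Set
$$\mathbb P(A=1\mid X)=\tfrac12(1+X_2),\qquad\mathbb P(Y=1\mid A,X)=X_1.$$
Then $A$ is a fair coin, and a function $f(X)$ has rate-diff $\Delta(f)=2\mathbb E[X_2f]$. In particular, $\Delta(X_1)>0$.

Put $\varphi=1/\omega$. For small $|s|$, the implicit function theorem gives a smooth solution $H(x,s)$ of $H=x+s\varphi(H)$ with $H(x,0)=x$. For small $\nu\ge0$, define $h_\nu=H(X_1,-\nu X_2)$, so that $\Delta(h_\nu)>0$.

The value $h_\nu$ is a stationary point, with positive second derivative, of the convex function
$$p\mapsto\mathbb E[\ell(Y,p)\mid X]+\nu X_2p.$$
It is therefore the unique minimizer. Any function of $X$ that dominates $h_\nu$ must equal it almost surely.

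Suppose every finite library of these predictors had a sufficient basis of at most $k$ members. Then the continuous functions $h_\nu$ would span a space of dimension at most $k+1$. This space is closed under pointwise limits, so it contains all their derivatives in $\nu$ at zero.

The identity $\partial_sH=\varphi(H)\partial_xH$ gives, by induction, Lagrange's formula $\partial_s^rH=\partial_x^{r-1}\{\varphi(H)^r\partial_xH\}$. Thus
$$\partial_\nu^rh_\nu\big|_{\nu=0}=(-X_2)^r\,(\varphi^r)^{(r-1)}(X_1).$$
The nonzero functions in this sequence are linearly independent, so all but finitely many vanish. For all large $r$, then, $\varphi^r$ is a polynomial of degree at most $r-2$ on the chosen interval.

It follows that $\varphi=\varphi^{r+1}/\varphi^r$ is a rational function with a polynomial power, and hence a polynomial. Its degree is at most $(r-2)/r<1$. So $\varphi$ is constant on the interval, a contradiction. ∎
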